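\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SUPPORTED}{\textsf{SUPPORTED}}
\newcommand{\LOCAL}{\textsf{LOCAL}}
\newcommand{\CC}{\mathsf{CC}}
\newcommand{\Tsup}{T_{\mathsf{sup}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Color Completion in the SUPPORTED Model:\\
The Optimal Round--Color Tradeoff at Large Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
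This paper studies \emph{Color Completion} ($\CC$) in the \SUPPORTED\ model of
distributed computing. A network of chromatic number $\chi\ge2$ and maximum degree
$\Delta$ is preprocessed once. Partial colorings then arrive, and each must be
extended online within a fixed palette. Agrawal, Augustine, Peleg and Ramachandran
showed that about $\lceil\chi/k\rceil\Delta$ colors suffice for $k\le\chi$ rounds,
and proved an asymptotically matching lower bound for $k=1$.

Our main contribution determines the tradeoff for every $k\le\chi$, including its
leading constant, when the degree is large. A palette of
$\lceil\chi(\Delta+1)/k\rceil$ colors always suffices. If
$\Delta\ge(2\chi/\epsilon)^{36k}$, then there are networks on which every
deterministic $k$-round algorithm needs $(1-\epsilon)\chi\Delta/k$ colors, whatever
the preprocessing. In particular, for $\Delta\ge(2\chi)^{108\chi}$, the worst case
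complexity of completing a $(\Delta+1)$-coloring is \emph{exactly} $\chi$ rounds: no
algorithm saves even one round over visiting the color classes one at a time.

The lower bound follows from a second, structural contribution. Consider a network of
girth more than $2k+2$ in which the precolored vertices are independent and every
other vertex has at least $\Delta/2$ of them as neighbors. We show that any
deterministic $k$-round algorithm for it yields a fractional reservation of (color,
round) pairs, fixed before the instance arrives, in which neighbors rarely collide.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Many distributed graph algorithms share one simple step. Given a proper coloring of
the network, they go over the color classes in order, and let all vertices of the
current class make a greedy choice at once. The step takes one round per class. It is
particularly attractive in a static network that must solve the same kind of problem
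again and again, since an optimal coloring can then be computed once and stored.

It is natural to ask whether stored information can be put to better use. A vertex
that knows the whole network could follow a far more elaborate rule than waiting for
its turn. We study this question for the recurrent coloring problem of Agrawal,
Augustine, Peleg and Ramachandran~\cite{AAPR}, and show that in the worst case over
networks of large degree, taking turns is optimal.

\subsection{Color Completion}

Let $G=(V,E)$ be the network and let $[q]=\{1,\dots,q\}$ be a palette. An instance of
the problem $\CC_q$ is a proper coloring of some of the vertices with colors from
$[q]$. Each vertex is told its own precolor, or that it has none. The remaining
vertices must choose colors from $[q]$ so that $G$ is properly colored. If the colors
are frequencies or time slots, then $q$ is the amount of the resource that has to be
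set aside in order to serve every possible instance. This is the measure used in the
single round lower bound of~\cite[Section~3.1]{AAPR}, which counts the colors that an
algorithm uses over all instances.

If $G$ has maximum degree $\Delta$ and $q>\Delta$, then every instance has a solution,
and a sequential greedy algorithm finds one. The only difficulty is that neighbors
choose in parallel.

\subsection{The SUPPORTED Model}

The \SUPPORTED\ model~\cite{SS13,AAPR} adds a \emph{preprocessing stage} to the
\LOCAL\ model. This stage sees all of $G$ and stores information at its vertices. In
the \emph{online stage} an instance arrives, and the vertices solve it by exchanging
messages of unbounded size with their neighbors in synchronous rounds. We write
$\Tsup(\CC_q,G)$ for the smallest number of online rounds in which a deterministic
algorithm solves every instance.

Our lower bounds place no limit on preprocessing, storage or local computation. They
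use only that, once $G$ is fixed, the output of a vertex after $k$ rounds is a function
of the instance within distance $k$ of it.

\subsection{Our Contributions}

In Section~\ref{sec:upper}, we describe algorithms that follow a \emph{timetable},
in which every pair of a color and a round is reserved in advance for an independent
set. For $1\le k\le\chi$, they solve $\CC_q$ on a $\chi$-colorable network in $k$ rounds
whenever $q\ge\chi(\Delta+1)/k$. This is a small refinement of the algorithm
of~\cite{AAPR}.

In Section~\ref{sec:structure}, we prove an approximate converse
(Theorem~\ref{thm:structure}). On networks of high girth in which every uncolored
vertex has many neighbors in an independent precolored set, an arbitrary deterministic
$k$-round algorithm can be turned into a fractional timetable with few collisions. The
timetable has the \emph{same} number of colors and the \emph{same} number of rounds as
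the algorithm.

In Section~\ref{sec:lower}, we derive the tradeoff (Theorem~\ref{thm:lower}). Let
$q_k(\chi,\Delta)$ be the smallest $q$ for which $\CC_q$ can be solved deterministically
in $k$ rounds on every $\chi$-colorable network of maximum degree at most $\Delta$. For
$\chi\ge2$, $1\le k\le\chi$, $0<\epsilon<1$ and $\Delta\ge(2\chi/\epsilon)^{36k}$, we obtain
\begin{equation}\label{eq:main}
(1-\epsilon)\,\frac{\chi\Delta}{k}\ \le\ q_k(\chi,\Delta)\ \le\
\left\lceil\frac{\chi(\Delta+1)}{k}\right\rceil .
\end{equation}
Thus $q_k(\chi,\Delta)/\Delta\to\chi/k$ as $\Delta\to\infty$. More generally, for
networks that map homomorphically to a fixed graph $H$ without isolated vertices, we
identify the limit as a fractional covering number of $H$.

We then give some consequences. For $\Delta\ge(2\chi)^{108\chi}$, completing a
$(\Delta+1)$-coloring takes exactly $\chi$ rounds in the worst case. In the \LOCAL\
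model, deterministic list coloring from a given $\chi$-coloring takes exactly $\chi-1$
rounds in the worst case over all degrees, even if the lists exceed the degree by an
arbitrary constant factor. On larger networks, the lower bound in~\eqref{eq:main} also
holds for randomized algorithms.

The degree needed for~\eqref{eq:main} is polynomial in $\chi$ for fixed $k$, but
exponential in $k$. Some condition on the degree is necessary
(Remark~\ref{rem:degree}), and we do not determine the weakest one.

\subsection{Related Work}

The \SUPPORTED\ model is due to Schmid and Suomela~\cite{SS13}, and Foerster et
al.~\cite{FHSS19} studied its power and its limits. Balliu et al.~\cite{BBBO24} carried
the round elimination technique~\cite{Bra19} over to this model. They answered the
questions of~\cite{AAPR} on maximal matching and maximal independent set, and proved
lower bounds for coloring variants whose palette is too small for a greedy solution.

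\textbf{Color Completion.} Agrawal et al.~\cite[Sections~3.1 and~3.2]{AAPR} gave a
$k$-round algorithm with $\max(\lceil\chi/k\rceil\Delta,\Delta+1)$ colors, and a lower
bound of $\chi(\Delta-\chi+2)$ colors for one round. Their multi-round lower
bounds~\cite[Section~3.4]{AAPR} concern a different task, that of coming close to the
optimum of each individual instance. We know of no earlier lower bound that matches
their tradeoff for $k\ge2$, even up to a constant factor.

\textbf{Coloring.} In the \LOCAL\ model, $(\Delta+1)$-coloring needs $\Omega(\log^*n)$
rounds~\cite{Lin92} and can be solved in $O(\sqrt\Delta+\log^*n)$ rounds~\cite{FK26}.
Maus~\cite{Mau21} gave tight bounds for one-round color reduction. Kashyap et
al.~\cite{Kas26} showed that, without identifiers, two rounds cannot reduce $2\Delta+1$
colors to $\Delta+1$ when $\Delta\ge4$. Balliu et al.~\cite{Bal26} recently proved that
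deterministic $O(\Delta)$-coloring needs
$\Omega(\min\{\log\Delta/\log\log\Delta,\log_\Delta n\})$ rounds. Their bound is not
expressed in terms of $\chi$, and no matching algorithm is known. As a function of
$\Delta$ or $n$ alone, our bound for $\CC$ has the same order as theirs. What is new here
is the tight dependence on $\chi$, $q$ and $k$.

\textbf{Techniques.} The closest proof to ours is that of~\cite{Bal26}. It eliminates
rounds while each vertex holds a \emph{witness} set of colors, of the kind used for
$\Delta$-coloring in~\cite{BBKO22}. The permitted size of a witness grows by a fixed
factor in each step, and some vertices are allowed to fail. The sparse layer of
Section~\ref{sec:structure} is a weighted counterpart of these witnesses. In our proof no
vertex fails. Weight that does not fit in the sparse layer moves to a new copy of the
palette, and a convexity argument carries it through all later steps. Counting the
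copies gives the exact constant.

\section{Color Completion by Timetables}\label{sec:upper}

We number the rounds $0,\dots,k-1$, and call the elements of
$\Omega=[q]\times\{0,\dots,k-1\}$ \emph{slots}.

\begin{definition}[Timetable]
Let $G$ have maximum degree at most $\Delta$. A $(q,k)$-timetable for $G$ gives every
vertex a set of slots, so that adjacent vertices have disjoint sets and the slots of each
vertex involve at least $\Delta+1$ distinct colors.
\end{definition}

\begin{lemma}\label{lem:timetable}
If $G$ has a $(q,k)$-timetable, then $\Tsup(\CC_q,G)\le k$.
\end{lemma}

\begin{proof}
\textbf{Preprocessing Stage.} Every vertex stores its slots.

\textbf{Online Stage.} In round $j$, every colored vertex announces its color to its
neighbors. An uncolored vertex then looks for a slot $(c,j)$ of its own such that no
neighbor announced $c$. If there is one, it takes the smallest such $c$.

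\textbf{Correctness.} A vertex avoids the colors of all neighbors that were colored
earlier. Two neighbors colored in the same round use different slots of that round, and
hence different colors. If a vertex were never colored, then $\Delta+1$ distinct colors
would appear on its at most $\Delta$ neighbors.
\end{proof}

The next timetable is McNaughton's wrap-around rule for preemptive
scheduling~\cite{McN59}.

\begin{theorem}\label{thm:upper}
Let $G$ be $\chi$-colorable with maximum degree at most $\Delta$, and let
$1\le k\le\chi$. If $q\ge\chi(\Delta+1)/k$, then $\Tsup(\CC_q,G)\le k$.
\end{theorem}

\begin{proof}
List the $kq$ slots in the order $(1,0),\dots,(q,0),(1,1),\dots,(q,k-1)$. Give each of
the $\chi$ color classes its own interval of $\Delta+1$ consecutive slots. Since
$q\ge\Delta+1$, the colors within an interval are distinct, so
Lemma~\ref{lem:timetable} applies.
\end{proof}

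If some pairs of color classes are never adjacent, a smaller palette may do. We say that
$G$ is \emph{$H$-colorable} if there is a map $V(G)\to V(H)$ that sends edges to edges.

\begin{definition}[Covering number]
For a graph $H$, let $\rho_k(H)$ be the minimum of $\sum_Jw_J$ over nonnegative weights
on the sets $J\subseteq V(H)$ with $H[J]$ $k$-colorable, subject to
$\sum_{J\ni i}w_J\ge1$ for every $i\in V(H)$.
\end{definition}

Thus $\rho_1(H)$ is the fractional chromatic number, $\rho_k(H)\le|V(H)|$, and
$\rho_k(K_\chi)=\chi/k$ for $k\le\chi$.

\begin{theorem}\label{thm:upperH}
Let $H$ have $h$ vertices, and let $G$ be $H$-colorable with maximum degree at most
$\Delta$. If $q\ge\rho_k(H)(\Delta+1)+h$, then $\Tsup(\CC_q,G)\le k$.
\end{theorem}

\begin{proof}
A basic optimal solution $w$ has at most $h$ positive weights. Give each set $J$ with
$w_J>0$ its own block of $\lceil w_J(\Delta+1)\rceil$ colors, and split $J$ into
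independent sets $J_0,\dots,J_{k-1}$. A vertex of $G$ that is mapped into $J_j$ receives
the slots $(c,j)$ for all $c$ in the block of $J$. This is a $(q,k)$-timetable.
\end{proof}

\section{From Algorithms to Timetables}\label{sec:structure}

In this section $V(G)$ is partitioned into a nonempty set $U$ and an independent set $W$,
whose vertices we call \emph{terminals}. An \emph{input} is a map $x:W\to[q]$. Since $W$
is independent, every input is an instance of $\CC_q$. We write $E_U$ for the set of edges
inside $U$, $N(v)$ for the set of neighbors of $v$ in $U$, and $\ip{\cdot}{\cdot}$ for the
standard inner product.

\begin{theorem}\label{thm:structure}
Let $k\ge1$, $\Delta\ge64$ and $f\ge\Delta/2$ be integers. Let $G$ have maximum degree at
most $\Delta$ and girth more than $2k+2$, and let every vertex of $U$ have at least $f$
terminal neighbors. Suppose that a deterministic $k$-round algorithm $\cA$, with arbitrary
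preprocessing, solves $\CC_q$ on every input. Then there are probability distributions
$\pi_v$ on $\Omega$, for $v\in U$, such that
\begin{align}
\sum_{j=0}^{k-1}\pi_v(c,j)&\le\frac1f\qquad\text{for every $v\in U$ and $c\in[q]$},
\label{eq:spread}\\
\sum_{uv\in E_U}\ip{\pi_u}{\pi_v}&\le\frac{3k^3\ln(4kq)}{\Delta^{1/(3k)}}\,|U| .
\label{eq:collide}
\end{align}
\end{theorem}

Inequality~\eqref{eq:spread} says that the slots of a vertex are spread over at least $f$
colors. Inequality~\eqref{eq:collide} bounds the expected number of edges whose endpoints
draw the same slot.

The proof reduces the radius of $\cA$ one step at a time. A vertex that can no longer see
enough to know its output replaces it by a mixture of its possible outputs. We keep the
heavy entries of the mixture in a \emph{sparse layer}, and move the light entries to a
new \emph{flat layer}. Neighbors collide very little within a flat layer, and this
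survives the later steps. Each of the first $k-1$ steps creates one layer, so we end with
$k$ layers. In the last step, the terminal neighbors force the weight to spread over $f$
colors.

\subsection{Layered Colorings}

Fix $G$ and $\cA$ as in the theorem. We have $q>f$, since otherwise the terminal
neighbors of a vertex could use all the colors. Set
\[
K=\Delta^{1/(3k)},\qquad \sigma=\Delta^{-1/2},\qquad s_t=K^t\sqrt\Delta,\qquad
L=\ln(4kq).
\]
Then $L\ge2$ and $s_k=\Delta^{5/6}\le f$. Define budgets by $\lambda_0=0$ and
\[
\lambda_{t+1}=\frac{k}{k-1}\bigl(\lambda_t+(k+1)L\bigr)\qquad\text{for }0\le t\le k-2.
\]
Since $(k/(k-1))^{k-1}\le e$ for $k\ge2$, for every $k\ge1$ we have
\begin{equation}\label{eq:lambda}
\lambda_{k-1}\le e(k-1)(k+1)L\le3k^2L .
\end{equation}

Let $\Omega_t=[q]\times\{0,\dots,t\}$. The $j$-th \emph{layer} of a distribution $p$ on
$\Omega_t$ is the vector $p^j\in\mathbb R^q$ with $p^j(c)=p(c,j)$. A nonnegative vector in
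$\mathbb R^q$ is \emph{flat} if its entries are at most $1/s_1=\sigma/K$ and sum to at most
$1$. Note that
\begin{equation}\label{eq:flat}
K\ip{g}{\hat g}\le\sigma\qquad\text{for all flat $g,\hat g$}.
\end{equation}
Let $\cP_t$ be the set of probability distributions on $\Omega_t$ whose layers
$1,\dots,t$ are flat. This set is convex. Finally, let $W(v,r)$ be the set of terminals
within distance $r$ of $v$.

\begin{definition}[Layered coloring]
Let $0\le t\le k-1$. A layered coloring of stage $t$ specifies, for every input $x$ and
every $v\in U$, a distribution $p_v[x]\in\cP_t$ and charges $a_{vu}[x]\ge0$ for
$u\in N(v)$. These depend only on the restriction of $x$ to $W(v,k-t)$, and satisfy the
following for every $x$, which we omit from the notation.
\begin{itemize}
\item[(L1)] The layer $p_v^0$ has at most $s_t$ nonzero entries.
\item[(L2)] If a terminal neighbor of $v$ has color $c$, then $p_v(c,j)=0$ for all $j$.
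\item[(L3)] $\sum_{u\in N(v)}a_{vu}\le\lambda_t$.
\item[(L4)] For every $uv\in E_U$ and $c\in[q]$, we have $p_v^0(c)\le a_{vu}$ or
$p_u^0(c)\le a_{uv}$.
\item[(L5)] For every $uv\in E_U$ and $1\le j\le t$, we have
$K\ip{p_v^j}{p_u^j}\le a_{vu}+a_{uv}$.
\end{itemize}
\end{definition}

\begin{observation}\label{obs:start}
There is a layered coloring of stage $0$.
\end{observation}

\begin{proof}
If $\cA$ gives $v$ the color $c$ on input $x$, let $p_v[x]$ be the point mass at $(c,0)$.
Set all charges to $0$. Conditions (L2) and (L4) say that the completed coloring is proper,
and the other conditions are immediate.
\end{proof}

\subsection{Pricing an Edge}

We first replace the charges on an edge by convex functions, which depend only on the part
of the input that both endpoints see.

A \emph{test} is a vector $\ell\in\mathbb R^{\Omega_t}$, designated as being of the first
or of the second kind. A test of the first kind has entries in $[0,1]$, and a test of the
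second kind has entries in $[-\sigma,\sigma]$. A \emph{price function} is a function
$\varphi(p)=\max_\ell\ip{\ell}{p}$ on $\cP_t$, where $\ell$ ranges over a finite set of
tests containing at least one of the first kind. Price functions are convex and
nonnegative. At stage $t$, we write
\[
D_{uv}=W(u,k-t)\cap W(v,k-t).
\]

\begin{lemma}\label{lem:edge}
Consider a layered coloring of stage $t$, an edge $uv\in E_U$ and a map
$y:D_{uv}\to[q]$. There are price functions $\varphi^y_{vu}$ and $\varphi^y_{uv}$ such that
\begin{itemize}
\item[(P1)] $\varphi^y_{vu}(p_v[x])\le a_{vu}[x]$ and $\varphi^y_{uv}(p_u[x])\le a_{uv}[x]$
for every input $x$ extending $y$.
\end{itemize}
Moreover, for all $p,\hat p\in\cP_t$, the prices $a=\varphi^y_{vu}(p)$ and
$\hat a=\varphi^y_{uv}(\hat p)$ satisfy
\begin{itemize}
\item[(P2)] $p^0(c)\le a$ or $\hat p^0(c)\le\hat a$, for every $c\in[q]$;
\item[(P3)] $\sum_c\min\{p^0(c),\hat p^0(c)\}\le s_t(a+\hat a)$;
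\item[(P4)] $K\ip{p^j}{\hat p^j}\le a+\hat a$, for every $1\le j\le t$.
\end{itemize}
\end{lemma}

\begin{proof}
All inputs in this proof extend $y$. For any two such inputs $x,x'$, there is a third that
agrees with $x$ on $W(v,k-t)$ and with $x'$ on $W(u,k-t)$. Therefore
\begin{quote}
$(*)$\quad (L4) and (L5) hold on $uv$ even when the values of $v$ are taken from $x$ and
the values of $u$ are taken from $x'$.
\end{quote}
We list the tests of $v$ and of $u$ layer by layer, describing each test by the linear
function that it defines. The functions $\varphi^y_{vu}$ and $\varphi^y_{uv}$ are the maxima
over all tests of $v$ and of $u$, respectively. It suffices to verify (P1) for each test
separately.

\textbf{The sparse layer.} Let $B_v$ be the set of colors $c$ such that
$p_v^0[x](c)\le a_{vu}[x]$ for every $x$, and define $B_u$ symmetrically. By $(*)$, we have
$B_v\cup B_u=[q]$. Give $v$ the tests of the first kind
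\[
p\mapsto p^0(c)\quad(c\in B_v),\qquad\text{and}\qquad
p\mapsto\frac1{s_t}\sum_{c\in B_v}p^0(c),
\]
and give $u$ the corresponding tests for $B_u$. They satisfy (P1) by the definition of
$B_v,B_u$ and by (L1). Since $B_v\cup B_u=[q]$, the single-color tests give (P2), and the
remaining ones give
\[
\sum_c\min\{p^0(c),\hat p^0(c)\}\le\sum_{c\in B_v}p^0(c)+\sum_{c\in B_u}\hat p^0(c)
\le s_t(a+\hat a).
\]

\textbf{A flat layer $j\ge1$.} Here we use a form of convex conjugation. Let $Z$ be the
polytope of pairs $(g,b)$ with $g$ flat and $0\le b\le\sigma$. Each such pair defines the
function
\[
p\mapsto K\ip{p^j}{g}-b .
\]
Since $p$ has total weight $1$, this is a test of the second kind. Its entry at $(c,j)$ is
$Kg(c)-b$, and its entries in the other layers are $-b$. Define
\begin{align*}
Z_v&=\bigl\{\bigl(p_v^j[x],\ \min\{a_{vu}[x],\sigma\}\bigr)\ \bigm|\ x\text{ extends }y\bigr\},\\
Z_u&=\bigl\{(\hat g,\hat b)\in Z\ \bigm|\ K\ip{g}{\hat g}\le b+\hat b
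\text{ for all }(g,b)\in Z_v\bigr\}.
\end{align*}
The set $Z_v\subseteq Z$ is finite, so $Z_u$ is a polytope. Give $u$ the tests defined by the
elements of $Z_v$, and give $v$ the tests defined by the vertices of $Z_u$.

The tests of $v$ satisfy (P1) by the definition of $Z_u$. A test of $u$ defined by
$(g,b)\in Z_v$ satisfies (P1) by $(*)$ if $b<\sigma$, and by~\eqref{eq:flat} if $b=\sigma$.

To prove (P4), let $\hat b=\min\{\hat a,\sigma\}$. Then $(\hat p^j,\hat b)\in Z_u$. This
follows from the tests of $u$ if $\hat b=\hat a$, and from~\eqref{eq:flat} if
$\hat b=\sigma$. The linear function $(g,b)\mapsto K\ip{p^j}{g}-b$ attains its maximum over
$Z_u$ at a vertex, where its value is at most $a$. Hence
$K\ip{p^j}{\hat p^j}\le a+\hat b\le a+\hat a$.
\end{proof}

\subsection{Eliminating One Round}

\begin{lemma}\label{lem:step}
Let $0\le t\le k-2$. If there is a layered coloring of stage $t$, then there is one of
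stage $t+1$.
\end{lemma}

\begin{proof}
Let $r=k-t\ge2$. For every unordered edge $uv\in E_U$ and every $y$, fix a pair of price
functions as in Lemma~\ref{lem:edge}.

\begin{claim}\label{clm:girth}
For $v\in U$, each set $D_{uv}$ with $u\in N(v)$ contains $W(v,r-1)$, and the sets
$D_{uv}\setminus W(v,r-1)$ are pairwise disjoint.
\end{claim}

\begin{proof}
The first part is the triangle inequality. Suppose that a terminal $w$ is at distance exactly
$r$ from $v$, and within distance $r$ of two distinct neighbors $u,u'$ of $v$. Shortest paths
from $w$ to $u$ and to $u'$ avoid $v$, as they would otherwise have length at least $r+1$. So
$G-v$ has a path of length at most $2r$ from $u$ to $u'$. This gives a cycle of length at most
$2k+2$, a contradiction.
\end{proof}

Fix $v\in U$ and a map $z:W(v,r-1)\to[q]$. Let $Q\subseteq\cP_t$ be the convex hull of the
distributions $p_v[x]$ over all inputs $x$ extending $z$. For $u\in N(v)$, let
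\[
\psi_{vu}(p)=\max\{\varphi^y_{vu}(p)\mid y:D_{uv}\to[q]\text{ extends }z\}
\]
be the highest price that $v$ may face on the edge $uv$.

\begin{claim}\label{clm:minimax}
There is $p\in Q$ with $\sum_{u\in N(v)}\psi_{vu}(p)\le\lambda_{t+1}$.
\end{claim}

\begin{proof}
Let $\lambda^*=\min_{p\in Q}\sum_u\psi_{vu}(p)$. Consider the game in which one player picks
$p\in Q$ and pays $\sum_u\ip{\ell_u}{p}$, while the other picks, for every $u\in N(v)$, a map
$y_u:D_{uv}\to[q]$ extending $z$ and a test $\ell_u$ of $\varphi^{y_u}_{vu}$. The set $Q$ is a
polytope, and the second player has finitely many choices. By the minimax theorem, there is a
random choice of the pairs $(y_u,\ell_u)$ such that
\begin{equation}\label{eq:game}
\sum_{u\in N(v)}\ip{\E\ell_u}{p}\ge\lambda^*\qquad\text{for every }p\in Q.
\end{equation}
Only the distribution of each individual pair matters in~\eqref{eq:game}, so we may draw the
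pairs independently.

Let $X\in\mathbb R^{\Omega_t}$ be the sum of the drawn tests of the first kind, and let $Y$ be
the sum of those of the second kind. Put $\delta=1/k$ and fix $\omega\in\Omega_t$. The entry
$X(\omega)$ is a sum of independent variables in $[0,1]$. For $\xi\in[0,1]$ we have
$e^{-\delta\xi}\le1-\delta(1-\delta)\xi$, so
$\E e^{-\delta X(\omega)}\le e^{-\delta(1-\delta)\E X(\omega)}$. By Markov's inequality,
\[
\Pr\bigl[X(\omega)\le(1-\delta)\E X(\omega)-kL\bigr]\le e^{-L}.
\]
The entry $Y(\omega)$ is a sum of at most $\Delta$ independent variables in $[-\sigma,\sigma]$,
and $\Delta\sigma^2=1$. By Hoeffding's inequality,
\[
\Pr\bigl[Y(\omega)\le\E Y(\omega)-L\bigr]\le e^{-L^2/2}\le e^{-L}.
\]
Since $2|\Omega_t|e^{-L}\le1/2$, we can fix an outcome in which neither event occurs for any
$\omega$.

By Claim~\ref{clm:girth}, some input $x$ extends $z$ and all the drawn maps $y_u$. Let
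$p=p_v[x]\in Q$. By (P1), we have $a_{vu}[x]\ge\ip{\ell_u}{p}$. Charges are nonnegative, so also
$a_{vu}[x]\ge(1-\delta)\ip{\ell_u}{p}$. Use the former bound for tests of the first kind and the
latter for tests of the second kind. Together with (L3) and~\eqref{eq:game}, this gives
\begin{align*}
\lambda_t\ \ge\ \ip{X}{p}+(1-\delta)\ip{Y}{p}
\ &\ge\ (1-\delta)\ip{\E X+\E Y}{p}-(k+1)L\\
&\ge\ (1-\delta)\lambda^*-(k+1)L .
\end{align*}
The middle inequality holds although $p$ depends on the outcome, because $p$ is a probability
distribution and the bounds on $X$ and $Y$ hold in every coordinate. Rearranging gives
$\lambda^*\le\lambda_{t+1}$.
\end{proof}

\textbf{The new layered coloring.} For each $v$ and $z$, fix a distribution $m_v\in Q$ as in
Claim~\ref{clm:minimax}. On every input extending $z$, the new charges of $v$ are
$\tilde a_{vu}=\psi_{vu}(m_v)$. The new distribution $\tilde p_v$ on $\Omega_{t+1}$ is obtained
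from $m_v$ by moving the weight of $(c,0)$ to $(c,t+1)$ for every color $c$ with
$m_v^0(c)\le1/s_{t+1}$. All these values depend only on the input on $W(v,k-t-1)$.

The new layer is flat since $s_{t+1}\ge s_1$, so $\tilde p_v\in\cP_{t+1}$. Every nonzero entry
left in layer $0$ exceeds $1/s_{t+1}$, which gives (L1). As $r-1\ge1$, the map $z$ determines the
colors of the terminal neighbors of $v$. So no member of $Q$ puts weight on these colors, which
gives (L2). Condition (L3) is Claim~\ref{clm:minimax}.

Now fix an input and an edge $uv\in E_U$, and let $y$ be the restriction of the input to $D_{uv}$.
Then $\tilde a_{vu}\ge\varphi^y_{vu}(m_v)$ and $\tilde a_{uv}\ge\varphi^y_{uv}(m_u)$. The entries
of layer $0$ did not increase, so (P2) gives (L4). Layers $1,\dots,t$ did not change, so (P4) gives
(L5) for them. For the new layer, both factors of each product are at most $1/s_{t+1}$, and (P3)
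gives
\[
\ip{\tilde p_v^{\,t+1}}{\tilde p_u^{\,t+1}}
\le\frac1{s_{t+1}}\sum_c\min\{m_v^0(c),m_u^0(c)\}
\le\frac{s_t}{s_{t+1}}(\tilde a_{vu}+\tilde a_{uv})
=\frac{\tilde a_{vu}+\tilde a_{uv}}{K}. \qedhere
\]
\end{proof}

\subsection{Eliminating the Last Round}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
By Observation~\ref{obs:start} and Lemma~\ref{lem:step}, there is a layered coloring of stage
$k-1$. At this stage $D_{uv}=W(u,1)\cap W(v,1)$ is empty, because $G$ has no triangles. So
Lemma~\ref{lem:edge} gives each edge one pair of price functions $\varphi_{vu},\varphi_{uv}$, valid
for all inputs.

Let $Q_v\subseteq\cP_{k-1}$ be the convex hull of the distributions $p_v[x]$ over all inputs $x$. By
(P1), (L3) and the convexity of price functions,
\begin{equation}\label{eq:lastbudget}
\sum_{u\in N(v)}\varphi_{vu}(p)\le\lambda_{k-1}\qquad\text{for every }p\in Q_v.
\end{equation}

Let $\nu$ be any probability distribution on $[q]$. Choose an input $x$ that gives the $f$ most
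likely colors under $\nu$ to $f$ terminal neighbors of $v$. Every other color has probability at most
$1/f$, so (L2) implies
\[
\sum_c\nu(c)\sum_jp_v[x](c,j)\le\frac1f .
\]
By the minimax theorem, a single $\pi_v\in Q_v$ satisfies this inequality for all $\nu$. Taking $\nu$
to be a point mass gives~\eqref{eq:spread}.

Consider an edge $uv\in E_U$, and let $A_{uv}=\varphi_{vu}(\pi_v)+\varphi_{uv}(\pi_u)$. By (P4), each
layer $j\ge1$ contributes at most $A_{uv}/K$ to $\ip{\pi_u}{\pi_v}$. The same is true of layer $0$,
since~\eqref{eq:spread}, (P3) and $s_k\le f$ give
\[
\ip{\pi_u^0}{\pi_v^0}\le\frac1f\sum_c\min\{\pi_u^0(c),\pi_v^0(c)\}
\le\frac{s_{k-1}}{f}A_{uv}\le\frac{A_{uv}}{K}.
\]
Summing over the $k$ layers and all edges, and using~\eqref{eq:lastbudget} and~\eqref{eq:lambda}, we get
\[
\sum_{uv\in E_U}\ip{\pi_u}{\pi_v}\le\frac kK\,\lambda_{k-1}|U|\le\frac{3k^3L}{K}\,|U|. \qedhere
\]
\end{proof}

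\section{Lower Bounds for Color Completion}\label{sec:lower}

\subsection{The Hard Networks}

We need graphs of high girth in which the edges between any two adjacent color classes are evenly
distributed. They come from the deletion method of Erd\H{o}s~\cite{Erd59}.

\begin{lemma}\label{lem:graph}
Let $H$ be a graph on $h\ge2$ vertices, let $d\ge h^2$ be real, let $g\ge3$ be an integer, and let
$M=\lceil(hd)^g\rceil$. There is a graph $G_0$ of maximum degree at most $2hd$ and girth more than $g$,
whose vertices are partitioned into sets $V_i$ of size $M$, for $i\in V(H)$, with the following
properties. Every edge joins sets $V_i,V_{i'}$ with $ii'\in E(H)$. For every $ii'\in E(H)$ and every
function $\alpha:V(G_0)\to[0,1]$,
\begin{equation}\label{eq:mixing}
\sum_{\substack{uv\in E(G_0)\\u\in V_i,\ v\in V_{i'}}}\alpha(u)\alpha(v)\ \ge\
\frac dM\Bigl(\sum_{u\in V_i}\alpha(u)\Bigr)\Bigl(\sum_{v\in V_{i'}}\alpha(v)\Bigr)-9\sqrt d\,M .
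\end{equation}
\end{lemma}

\begin{proof}
For each $ii'\in E(H)$, include each pair in $V_i\times V_{i'}$ as an edge independently with
probability $d/M$. For $S\subseteq V_i$ and $T\subseteq V_{i'}$, the number of edges between $S$ and
$T$ has mean $d|S||T|/M\le dM$. By the Chernoff bound, it is more than $3\sqrt d\,M$ below its mean with
probability at most $e^{-9M/2}$. There are at most $h^24^M$ choices of $i,i',S,T$, and $M\ge h^2$. So with
probability more than $1/2$ this happens for none of them.

Delete one edge from every cycle of length at most $g$, and delete all edges at vertices of degree more
than $2hd$. The expected number of such cycles is at most $\sum_{l=3}^g(hd)^l/(2l)\le M$. The degree $\xi$
of a vertex has mean and variance at most $hd$, and $\xi>2hd$ implies $\xi\le2(\xi-\E\xi)^2/(hd)$. Hence the
second rule deletes at most $2$ edges per vertex in expectation. The expected number of deleted edges is thus
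at most $3hM$, and with probability at least $1/2$ at most $6hM\le6\sqrt d\,M$ edges are deleted.

Some outcome has both properties, and for it~\eqref{eq:mixing} holds for all $\{0,1\}$-valued $\alpha$. The
difference between the two sides is affine in each single value $\alpha(v)$, so its minimum is attained at
such an $\alpha$.
\end{proof}

\subsection{The Size of the Palette}

\begin{theorem}\label{thm:lower}
Let $H$ be a graph on $h\ge2$ vertices, none of them isolated. Let $1\le k\le h$, $0<\epsilon<1$ and
$\Delta\ge(2h/\epsilon)^{36k}$. There is an $H$-colorable graph $G$ with maximum degree at most $\Delta$ and
at most $\Delta^{2k+4}$ vertices, on which every deterministic $k$-round algorithm for $\CC_q$, with arbitrary
preprocessing, requires
\[
q\ge(1-\epsilon)\,\rho_k(H)\,\Delta .
\]
This holds even if the algorithm has to handle only the instances whose precolored vertices are one fixed
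independent set $W$ of leaves.
\end{theorem}

\begin{proof}
\textbf{The network.} Let $R=2h/\epsilon>4$ and $d=\Delta/(2R)\ge h^2$. Take $G_0$ from Lemma~\ref{lem:graph}
with $g=2k+2$. Its maximum degree is at most $2hd=\epsilon\Delta/2$. Let $U=V(G_0)$, and obtain $G$ by attaching
\[
f=\Delta-\lfloor\epsilon\Delta/2\rfloor\ge(1-\epsilon/2)\Delta
\]
new leaves to every vertex of $U$. These leaves form $W$. The graph $G$ has maximum degree at most $\Delta$, girth
more than $2k+2$, and $hM(f+1)\le\Delta^{2k+4}$ vertices. It is $H$-colorable, since the leaves attached to $V_i$
can be mapped to a neighbor of $i$.

Suppose that a $k$-round algorithm solves $\CC_q$ on all inputs $x:W\to[q]$. We may assume $q\le h\Delta$, since
$\rho_k(H)\le h$. As $k\le h\le R/2$, we have $kq\le R^2\Delta/4$. Take the distributions $\pi_v$ of
Theorem~\ref{thm:structure}, and let
\[
P_i=\frac1M\sum_{v\in V_i}\pi_v\qquad\text{for }i\in V(H).
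\]
Each $P_i$ is a distribution on $\Omega$ that gives every color total weight at most $1/f$.

\begin{claim}\label{clm:overlap}
For every $ii'\in E(H)$, we have $\sum_{\omega\in\Omega}\min\{P_i(\omega),P_{i'}(\omega)\}\le1/R$.
\end{claim}

\begin{proof}
Let $\eta=3k^3\ln(4kq)/K$, where $K=\Delta^{1/(3k)}\ge R^{12}$. For each slot $\omega$, apply~\eqref{eq:mixing} to
$\alpha(v)=f\pi_v(\omega)$, which lies in $[0,1]$ by~\eqref{eq:spread}. Summing over the $kq$ slots and
using~\eqref{eq:collide}, we get
\[
f^2\eta hM\ \ge\ f^2dM\ip{P_i}{P_{i'}}-9kq\sqrt d\,M .
\]
Since $h/d\le R^2/\Delta$ and $f\ge\Delta/2$, it follows that
\[
kq\,\ip{P_i}{P_{i'}}\le kq\Bigl(\frac{\eta h}{d}+\frac{9kq}{f^2\sqrt d}\Bigr)
\le\frac{R^4}{4}\Bigl(\eta+\frac9{\sqrt d}\Bigr).
\]
We have $4kq\le\Delta^2$, so $\ln(4kq)\le6k\ln K$. The function $(\ln K)/K$ is decreasing for $K\ge e$, and $R>4$.
Therefore
\[
\eta\le18k^4\,\frac{\ln K}{K}\le\frac{18R^4}{16}\cdot\frac{12\ln R}{R^{12}}\le\frac2{R^6}.
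\]
Also $d\ge R^{35}/2$, so $9/\sqrt d\le2/R^6$. Hence $kq\ip{P_i}{P_{i'}}\le R^{-2}$. By the Cauchy--Schwarz inequality,
\[
\sum_\omega\min\{P_i(\omega),P_{i'}(\omega)\}\le\sum_\omega\sqrt{P_i(\omega)P_{i'}(\omega)}
\le\sqrt{kq\,\ip{P_i}{P_{i'}}}\le\frac1R. \qedhere
\]
\end{proof}

\textbf{Counting slots.} Say that $i\in V(H)$ \emph{wins} the slot $\omega$ if $P_i(\omega)>P_{i'}(\omega)$ for every
neighbor $i'$ of $i$. The winners of a slot form an independent set of $H$. If $i$ does not win $\omega$, then
$P_i(\omega)=\min\{P_i(\omega),P_{i'}(\omega)\}$ for some neighbor $i'$. So by Claim~\ref{clm:overlap}, the slots that
$i$ does not win have total weight at most $h/R=\epsilon/2$ under $P_i$. Each color has weight at most $1/f$, so the
slots won by $i$ involve at least $(1-\epsilon/2)f$ distinct colors.

For $c\in[q]$, let $J_c$ be the set of vertices of $H$ that win one of the slots $(c,0),\dots,(c,k-1)$. Then $H[J_c]$ is
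$k$-colorable, and every vertex of $H$ lies in $J_c$ for at least $(1-\epsilon/2)f$ colors $c$. Adding the weight
$1/((1-\epsilon/2)f)$ to $J_c$ for each $c$ gives a feasible solution in the definition of $\rho_k(H)$. Thus
\[
q\ge(1-\epsilon/2)f\rho_k(H)\ge(1-\epsilon/2)^2\rho_k(H)\Delta\ge(1-\epsilon)\rho_k(H)\Delta. \qedhere
\]
\end{proof}

Taking $H=K_\chi$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give~\eqref{eq:main}. For any fixed $H$ and $k$ as in
Theorem~\ref{thm:lower}, Theorems~\ref{thm:upperH} and~\ref{thm:lower} show that the optimal palette for $k$ rounds on
$H$-colorable networks has size $(1+o(1))\rho_k(H)\Delta$ as $\Delta\to\infty$.

\subsection{Consequences}

We first state the tradeoff as a bound on the number of rounds.

\begin{corollary}\label{cor:rounds}
Let $\chi\ge2$, $0<\epsilon<1$ and $\Delta\ge(2\chi/\epsilon)^{36\chi}$. There is a graph $G$ with chromatic number $\chi$
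and maximum degree $\Delta$ such that, for every $q>\Delta$,
\[
\left\lceil\frac{(1-\epsilon)\chi\Delta}{q}\right\rceil\ \le\ \Tsup(\CC_q,G)\ \le\
\left\lceil\frac{\chi(\Delta+1)}{q}\right\rceil .
\]
In particular, if $\Delta\ge(2\chi)^{108\chi}$, then there is such a graph with $\Tsup(\CC_q,G)=\chi$ for all $q$ with
$\Delta<q<(1+1/\chi)\Delta$.
\end{corollary}

\begin{proof}
Let $G$ be the disjoint union of $K_\chi$, the star $K_{1,\Delta}$, and the graphs of Theorem~\ref{thm:lower} for
$H=K_\chi$ and $k=1,\dots,\chi$. The upper bound is Theorem~\ref{thm:upper}, and it shows that $k=\Tsup(\CC_q,G)$ is at
most $\chi$. Also $k\ge1$, since a vertex cannot avoid the precolor of a neighbor without communication.
Theorem~\ref{thm:lower} then gives $q\ge(1-\epsilon)\chi\Delta/k$, which is the lower bound. For the last statement take
$\epsilon=\chi^{-2}$, and note that $q<(1+1/\chi)\Delta$ implies $(1-\epsilon)\chi\Delta/q>\chi-1$.
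\end{proof}

In the \emph{list coloring} problem, every vertex receives a list of allowed colors as its input. If the lists are longer
than the degrees and a proper $\chi$-coloring is given, then going over the classes takes $\chi-1$ rounds, as the first
class needs no communication. This cannot be improved, even for much longer lists.

\begin{corollary}
For all integers $\chi,C\ge2$, there is a $\chi$-colorable graph $G_0$ on which every deterministic \LOCAL\ algorithm for
coloring from lists of size at least $C\cdot\Delta(G_0)$ needs $\chi-1$ rounds, even if all vertices know $G_0$ and a
$\chi$-coloring of it.
\end{corollary}

\begin{proof}
Take $G_0$ and $G$ from the proof of Theorem~\ref{thm:lower}, with $H=K_\chi$, $k=\chi-1$, $\epsilon=1/(C\chi^2)$ and any
admissible $\Delta$. Let $q=\Delta+\lceil C\epsilon\Delta/2\rceil$. In one round, each vertex of $G_0$ learns the colors of its
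leaves. The other colors form a list of size at least $q-\Delta\ge C\cdot\Delta(G_0)$. So a list coloring algorithm with
$\chi-2$ rounds would solve $\CC_q$ on all inputs in $k$ rounds. This is impossible, since
$q<(1+1/\chi)\Delta\le(1-\epsilon)\chi\Delta/k$.
\end{proof}

\begin{corollary}
For every fixed integer $C\ge2$, there are arbitrarily large $n$-vertex graphs $G$, of maximum degree $\Delta$, on which
$\Tsup(\CC_q,G)$ is both $\Omega(\log\Delta/\log\log\Delta)$ and $\Omega(\sqrt{\log n/\log\log n})$ for all $q$ with
$\Delta<q\le C\Delta$.
\end{corollary}

\begin{proof}
For $k\ge2$, apply Theorem~\ref{thm:lower} with $H=K_\chi$, $\chi=2Ck+1$, $\epsilon=1/2$ and $\Delta=(4\chi)^{36k}$, and add a
disjoint star $K_{1,\Delta}$. More than $k$ rounds are needed, while $\log\Delta=O(k\log k)$ and $\log n=O(k^2\log k)$.
\end{proof}

Randomization does not help when the size of the network is unrestricted.

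\begin{corollary}
Let $H,k,\epsilon,\Delta$ be as in Theorem~\ref{thm:lower}. There is an $H$-colorable graph of maximum degree at most $\Delta$
on which every randomized $k$-round algorithm for $\CC_q$ with $q<(1-\epsilon)\rho_k(H)\Delta$ fails on some instance with
probability more than $1/2$, even with shared randomness.
\end{corollary}

\begin{proof}
Take $m=(h\Delta)^{|W|}$ disjoint copies of the graph of Theorem~\ref{thm:lower}, and precolor all terminals independently and
uniformly from $[q]$. Once the random bits of the algorithm are fixed, it acts on each copy as a deterministic $k$-round
algorithm. It therefore fails on at least one of the $q^{|W|}\le m$ inputs of that copy. The copies receive independent inputs,
so all of them are colored correctly with probability at most $(1-1/m)^m<1/2$. By averaging, there is an instance on which the
success probability is less than $1/2$.
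\end{proof}

\begin{remark}\label{rem:degree}
The assumption that $\Delta$ is large cannot be dropped. The problem $\CC_{\Delta+1}$ reduces in one round to
$(\deg+1)$-list coloring with $\Delta+1$ colors, which takes $O(\sqrt\Delta+\log^*n)$ rounds~\cite{FK26}. Preprocessing removes
the dependence on $n$, since the identifiers can be replaced by a coloring of a power of $G$ (see~\cite{FHSS19}). Hence $\chi$
rounds can be necessary only if $\Delta=\Omega(\chi^2)$. We leave open whether the lower bound in~\eqref{eq:main} holds for all
$k\le\chi$ as soon as $\Delta$ exceeds a fixed polynomial in $\chi/\epsilon$.
\end{remark}

\end{document}
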